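\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\title{\bf A Supermartingale Proof of Convergence for Nonlinear Distributional Gradient Temporal-Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof that the distributional GTD2 and TDC algorithms of \citet{qu} converge almost surely. A single supermartingale, built from two squared distances to a common reference point, replaces two-time-scale ODE theory. We keep the original conditions on the step sizes, the function approximator and the possibly nonconvex projection set. We allow Markov sampling, and we prove that the auxiliary weights stay bounded. The original statement needs two corrections: the limiting equilibria need not be asymptotically stable, and the sampling chain must satisfy an ergodicity condition. We prove the corrected theorem and show by examples that it fails without either correction.
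\end{abstract}

\section{Introduction}

Policy evaluation is the part of reinforcement learning that estimates the return of a fixed policy from observed transitions. Its standard tool, temporal-difference (TD) learning, can diverge when the function approximator is nonlinear \citep{tvr}. Gradient TD methods avoid this by descending a projected Bellman error. GTD2 and TDC were introduced for linear approximators by \citet{sutton} and for smooth ones by \citet{maei}. Both keep a parameter $\theta_t$ with a small step size $\alpha_t$, and an auxiliary weight $w_t$ with a larger step size $\beta_t$.

Distributional reinforcement learning estimates the whole law of the return \citep{bellemare}. \citet{qu} carried GTD2 and TDC over to this setting through the Cram\'er distance. Their main result, Theorem~2 of their paper, asserts almost sure convergence of both algorithms. The proof follows \citet{maei} and the ODE method \citep{kc,borkar,bm}. It is brief because the main steps are left to citations. Written out, that method bounds $w_t$, compares its interpolation with a fast ODE, and deduces that $w_t$ tracks a moving target. It then compares $\theta_t$ with a projected ODE whose right-hand side is discontinuous, and identifies the possible limit sets. The last step usually needs the critical values of the objective to have empty interior \citep{benaim}, which Sard's theorem does not guarantee for a $C^2$ objective in dimension above two.

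Later work treats Markov sampling in related settings. \citet{wang} obtain finite-time bounds for a random iterate of nonlinear TDC, with a projection on $w_t$ and none on $\theta_t$. \citet{hu} analyze nonlinear GTD2 and TDC under a stability assumption. \citet{mahadevan} prove stability and convergence of two-time-scale schemes without projection and apply this to linear TDC. \citet{singh} treat projection onto a convex polyhedron through the Skorokhod map, assuming that the fast iterate is bounded or projected.

\textbf{Contributions:} We show that neither an ODE approximation nor a tracking theorem is needed. Let $w^*(\theta)$ be the target of the auxiliary weight at the parameter $\theta$. We fix a reference point $y$ and expand the two squares $\|\theta_t-y\|^2$ and $\|w_t-w^*(y)\|^2$, whose centers do not move. We add a weighted sum of them to the objective at $y$, and only then minimize over $y$. Up to small corrections, the minimum is a supermartingale. This gives the following.
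\begin{itemize}
\item One complete proof covers both algorithms. From probability it uses only the martingale convergence theorem and the geometric mixing of a finite irreducible aperiodic chain.
\item The proof needs no assumed bound on $w_t$, no convexity of the projection set, no condition on critical values and no rate for $\alpha_t/\beta_t\to0$.
\item Small examples show that Theorem~2 of \citet{qu} is false as printed, and that our two corrections to it are needed.
\end{itemize}

Remarks: Several ingredients are borrowed. Minimizing over a reference point is the Moreau envelope argument of \citet{dd}. It was extended to proximally smooth sets by \citet{dds} and to dependent data by \citet{al}. The closest two-time-scale argument we know is that of \citet{hong}, who combine the envelope with a separate estimate of the tracking error. The correction for Markov noise is the classical perturbed Lyapunov function \citep{bmp,ky}, which \citet{lxz} combine with a Moreau envelope for contractive recursions. The concluding steps follow \citet{rs} and \citet{ais}. What we add is to place the auxiliary weight inside the envelope, with a coefficient that cancels the fast time scale, and to bound that weight directly.

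\section{Problem setting and preliminaries}

Fix a policy $\pi$ in a finite Markov decision process with discount factor $\gamma\in(0,1)$. Let $P^\pi$ be its transition matrix and $R^\pi$ its reward function. The data are transitions $(s_t,r_t,s'_t)$. Put $\F_t=\sigma(s_i,\,i\le t;\ s'_i,\,i<t)$ and $\E_t=\E[\,\cdot\mid\F_t]$.

\begin{assumption}\label{as:data}
Each $s_t$ has law $\mu$, and $r_t=R^\pi(s_t)$. Given $\F_t$, the state $s'_t$ has law $P^\pi(s_t,\cdot)$ and the state $s_{t+1}$ has law $M(s_t,\cdot)$, where $M$ is a stochastic matrix on the support of $\mu$.
\end{assumption}

This includes independent transitions, and also a single trajectory with $s'_t=s_{t+1}$. We consider only pairs $(s,s')$ with $\mu(s)P^\pi(s,s')>0$. The stationary mean of a function of such a pair is written
\[
\bar f=\sum_{s,s'}\mu(s)P^\pi(s,s')f(s,s').
\]

The parameter is kept in a compact set $C\subset\R^d$ with smooth boundary. We take this to mean $C=\{\psi\le0\}$, where $\psi$ is $C^2$ and $\nabla\psi\ne0$ on $\{\psi=0\}$. Any compact convex set is also allowed. The map $\Gamma$ sends each point to a nearest point of $C$, with ties broken by a fixed rule.

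\section{Nonlinear distributional gradient TD}

This section recalls the objective and the algorithms of \citet{qu}.

\subsection{The objective}

The return from $s$ is modeled by a law on atoms $z_1,\dots,z_m$ with distribution function $F_\theta(s,\cdot)$. For a pair $(s,s')$, put $z'_j=(z_j-R^\pi(s))/\gamma$ and
\[
\delta_j=F_\theta(s',z'_j)-F_\theta(s,z_j),\qquad
\phi_j=\nabla_\theta F_\theta(s,z_j),\qquad
\phi'_j=\nabla_\theta F_\theta(s',z'_j).
\]
Let $\delta=(\delta_j)\in\R^m$, so that $\|\delta\|^2\le m$. Let $\Phi=\Phi_\theta(s)$ be the matrix with rows $\phi_j^T$. Define
\[
A(\theta)=\overline{\Phi^T\Phi},\qquad b(\theta)=\overline{\Phi^T\delta},\qquad
w^*(\theta)=A^{-1}b,\qquad J(\theta)=b^TA^{-1}b .
\]
The function $J$ is the distributional mean squared projected Bellman error.

\subsection{Distributional GTD2 and distributional TDC}

Starting from fixed $\theta_0\in C$ and $w_0\in\R^d$, both algorithms iterate
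\begin{equation}\label{eq:alg}
w_{t+1}=w_t+\beta_t\,k(\theta_t,w_t),\qquad
\theta_{t+1}=\Gamma\big(\theta_t+\alpha_t\,g(\theta_t,w_t)\big),
\end{equation}
with $k$ and $g$ evaluated at the pair $(s_t,s'_t)$. Here $k=\Phi^T(\delta-\Phi w)$ and
\begin{align*}
g&=\textstyle\sum_j(\phi_j-\phi'_j)\,\phi_j^Tw-h &&\text{(GTD2)},\\
g&=\textstyle\sum_j\big(\delta_j\phi_j-\phi'_j\,\phi_j^Tw\big)-h &&\text{(TDC)},
\end{align*}
where $h=\sum_j(\delta_j-\phi_j^Tw)\,\nabla_\theta^2F_\theta(s,z_j)\,w$.

\begin{assumption}\label{as:model}
The functions $\theta\mapsto F_\theta(s,z_j)$ and $\theta\mapsto F_\theta(s',z'_j)$ are $C^3$ near $C$, and $A(\theta)$ is nonsingular on $C$. The step sizes are positive numbers with
\[
\sum_t\alpha_t=\sum_t\beta_t=\infty,\qquad \sum_t(\alpha_t^2+\beta_t^2)<\infty,\qquad \alpha_t/\beta_t\to0 .
\]
\end{assumption}

The next proposition contains the gradient formula of \citet{qu}. Appendix~\ref{app:grad} derives it from the saddle-point form of the objective \citep{liu15,wai}.

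\begin{proposition}\label{prop:grad}
Under Assumption~\ref{as:model}, $w^*$ and $J$ are $C^2$ near $C$, and for both algorithms
\[
\bar k(\theta,w)=A(\theta)\big(w^*(\theta)-w\big),\qquad
\bar g\big(\theta,w^*(\theta)\big)=-\tfrac12\nabla J(\theta).
\]
\end{proposition}

\section{Convergence analysis}

The limit is described by the projected ODE
\begin{equation}\label{eq:ode}
\dot\theta=\lim_{\epsilon\downarrow0}\frac{\Gamma\big(\theta-\frac\epsilon2\nabla J(\theta)\big)-\theta}{\epsilon},\qquad\theta\in C,
\end{equation}
which we need only to state the result. Let $K_0$ be its set of equilibria, and let $K\subset K_0$ consist of the asymptotically stable ones. The basin of $\theta^*\in K$ is the set of points from which every solution tends to $\theta^*$. It is a neighborhood of $\theta^*$ in $C$.

Theorem~2 of \citet{qu} claims that Assumptions~\ref{as:data} and~\ref{as:model} imply $\theta_t\to K$ almost surely. The following proposition, proved in Appendix~\ref{app:examples}, shows what has to change.

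\begin{proposition}\label{prop:examples}
Each of the following can occur under Assumptions~\ref{as:data} and~\ref{as:model}.
\begin{enumerate}
\item[(a)] There is one state, and both algorithms stay forever at a strict local maximum of $J$, at positive distance from $K$.
\item[(b)] There is one state, and $K$ is empty.
\item[(c)] TDC converges almost surely to a point at positive distance from $K_0$. This happens for a reducible $M$, and for an irreducible periodic $M$ with oscillating step sizes.
\end{enumerate}
\end{proposition}

Because of (a) and (b), we replace $K$ by $K_0$. Because of (c), we make the following assumption.

\begin{assumption}\label{as:erg}
$M$ is irreducible. If it is periodic, then $\sum_t|\alpha_{t+1}-\alpha_t|$ and $\sum_t|\beta_{t+1}-\beta_t|$ are finite, as they are for monotone step sizes.
\end{assumption}

This assumption is automatic for independent transitions. That is the natural scope of the original proof, which treats the sampling error as a martingale difference.

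\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:data}--\ref{as:erg}, distributional GTD2 and distributional TDC satisfy the following with probability one.
\begin{enumerate}
\item[(i)] The weights $w_t$ are bounded, $J(\theta_t)$ converges, and $\operatorname{dist}(\theta_t,K_0)\to0$.
\item[(ii)] If $(\theta_t)$ has a limit point in the basin of some $\theta^*\in K$, then $\theta_t\to\theta^*$. In particular, $\theta_t\to K$ whenever these basins cover $C$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. We add two comments on it.

(1). Apart from a correction for Markov noise, the Lyapunov function is
\[
\min_{y\in C}\Big\{J(y)+7L\Big[(1-Lq_t)\|\theta_t-y\|^2+q_t\|w_t-w^*(y)\|^2\Big]\Big\},
\]
where $L$ is a constant and $q_t\to0$ is deterministic. The weight $q_t$ turns the drift of the second square, of order $\beta_t$, into a drift of order $\alpha_t$. This pays for using $w_t$ in place of its target in the update of $\theta_t$.

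(2). The reference point is held fixed during each step. We therefore never estimate the motion of $w^*(\theta_t)$, and the minimizer need not be unique or depend continuously on the iterates.

\section{Conclusion and future work}

The convergence of distributional GTD2 and TDC follows from expanding two squares and applying the martingale convergence theorem. Stability of the limit does not follow from the original hypotheses. It would be interesting to find conditions on the decision process under which the sampling noise drives the iterates away from unstable equilibria.

\begin{thebibliography}{99}
\bibitem[Alacaoglu and Lyu(2022)]{al} A. Alacaoglu and H. Lyu. Convergence of first-order methods for constrained nonconvex optimization with dependent data. arXiv:2203.15797, 2022.
\bibitem[Alber et~al.(1998)]{ais} Ya.~I. Alber, A.~N. Iusem and M.~V. Solodov. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. \emph{Mathematical Programming}, 81, 1998.
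\bibitem[Bellemare et~al.(2017)]{bellemare} M.~G. Bellemare, W. Dabney and R. Munos. A distributional perspective on reinforcement learning. \emph{ICML}, 2017.
\bibitem[Bena\"im(1999)]{benaim} M. Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1999.
\bibitem[Benveniste et~al.(1990)]{bmp} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem[Borkar(1997)]{borkar} V.~S. Borkar. Stochastic approximation with two time scales. \emph{Systems \& Control Letters}, 29, 1997.
\bibitem[Borkar and Meyn(2000)]{bm} V.~S. Borkar and S.~P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. \emph{SIAM Journal on Control and Optimization}, 38, 2000.
\bibitem[Davis and Drusvyatskiy(2019)]{dd} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29, 2019.
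\bibitem[Davis et~al.(2020)]{dds} D. Davis, D. Drusvyatskiy and Z. Shi. Stochastic optimization over proximally smooth sets. arXiv preprint, 2020.
\bibitem[Hong et~al.(2020)]{hong} M. Hong, H.-T. Wai, Z. Wang and Z. Yang. A two-timescale framework for bilevel optimization: complexity analysis and application to actor-critic. arXiv:2007.05170, 2020.
\bibitem[Hu et~al.(2024)]{hu} J. Hu, V. Doshi and D.~Y. Eun. Central limit theorem for two-timescale stochastic approximation with Markovian noise: theory and applications. arXiv:2401.09339, 2024.
\bibitem[Kushner and Clark(1978)]{kc} H.~J. Kushner and D.~S. Clark. \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.
\bibitem[Kushner and Yin(2003)]{ky} H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2003.
\bibitem[Liu et~al.(2015)]{liu15} B. Liu, J. Liu, M. Ghavamzadeh, S. Mahadevan and M. Petrik. Finite-sample analysis of proximal gradient TD algorithms. \emph{UAI}, 2015.
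\bibitem[Liu et~al.(2026)]{lxz} X. Liu, Z. Xie and S. Zhang. Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift. arXiv:2605.07104, 2026.
\bibitem[Maei et~al.(2009)]{maei} H.~R. Maei, C. Szepesv\'ari, S. Bhatnagar, D. Precup, D. Silver and R.~S. Sutton. Convergent temporal-difference learning with arbitrary smooth function approximation. \emph{NIPS}, 2009.
\bibitem[Mahadevan et~al.(2026)]{mahadevan} V. Mahadevan, C. Chen, S.~D. Liu and S. Zhang. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172, 2026.
\bibitem[Qu et~al.(2018)]{qu} C. Qu, S. Mannor and H. Xu. Nonlinear distributional gradient temporal-difference learning. arXiv:1805.07732, 2018.
\bibitem[Robbins and Siegmund(1971)]{rs} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 1971.
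\bibitem[Singh et~al.(2026)]{singh} R. Singh, V.~S. Borkar and E. Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791, 2026.
\bibitem[Sutton et~al.(2009)]{sutton} R.~S. Sutton, H.~R. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesv\'ari and E. Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. \emph{ICML}, 2009.
\bibitem[Tsitsiklis and Van~Roy(1997)]{tvr} J.~N. Tsitsiklis and B. Van~Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42, 1997.
\bibitem[Wai et~al.(2019)]{wai} H.-T. Wai, M. Hong, Z. Yang, Z. Wang and K. Tang. Variance reduced policy evaluation with smooth function approximation. \emph{NeurIPS}, 2019.
\bibitem[Wang et~al.(2021)]{wang} Y. Wang, S. Zou and Y. Zhou. Non-asymptotic analysis for two time-scale TDC with general smooth function approximation. arXiv:2104.02836, 2021.
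\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:grad}}\label{app:grad}

The smoothness and the formula for $\bar k$ follow from the definitions. Put $\ell(\theta,w)=\langle\delta,\Phi w\rangle-\frac12\|\Phi w\|^2$. Then $k=\nabla_w\ell$, the GTD2 direction is $-\nabla_\theta\ell$, and the TDC direction is $-\nabla_\theta\ell+\nabla_w\ell$. At $w=w^*(\theta)$ we have $\nabla_w\bar\ell=0$ and $\bar\ell=\frac12J(\theta)$. The chain rule gives $\frac12\nabla J=\nabla_\theta\bar\ell=-\bar g$ there. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Constants in $O(\cdot)$ are deterministic and uniform in $t$ and in points of $C$. Each $\F_t$ is finite, so there are no measurability or integrability issues.

By compactness, $A\succeq\lambda I$ on $C$ for some $\lambda>0$. Also $w^*$ and $J$ are Lipschitz on $C$, the maps $g$ and $k$ are Lipschitz on bounded subsets of $C\times\R^d$, and
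\begin{equation}\label{eq:taylor}
J(y)-J(\theta)=\langle\nabla J(\theta),y-\theta\rangle+O(\|y-\theta\|^2)\qquad(\theta,y\in C).
\end{equation}
These bounds do not need convexity: smoothness gives them for nearby points, and boundedness for the others.

For $\theta,y\in C$, $\xi\in\R^d$ and $p=\Gamma(\theta+\xi)$, we have
\begin{equation}\label{eq:proj}
\|p-\theta\|\le2\|\xi\|,\qquad
\|p-y\|^2\le\|\theta+\xi-y\|^2+O\big(\|\xi\|\,\|p-y\|^2\big).
\end{equation}
Indeed, $\nu=\theta+\xi-p$ satisfies $\|\nu\|\le\|\xi\|$ and $\|p-y\|^2\le\|\theta+\xi-y\|^2+2\langle\nu,y-p\rangle$. The last term is nonpositive if $C$ is convex or $\nu=0$. Otherwise $\psi(p)=0$ and $\nu$ is a positive multiple of $\nabla\psi(p)$, whose norm is bounded below. Taylor's formula and $\psi(y)\le0$ give $\langle\nabla\psi(p),y-p\rangle\le O(\|y-p\|^2)$, and \eqref{eq:proj} follows.

\subsection{Replacing a sample by its mean}

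\begin{lemma}\label{lem:avg}
There are numbers $\eta_t\ge\alpha_t+\beta_t$ with $\sum_t\eta_t^2<\infty$ and the following property. Let $(a_t)$ be $(\alpha_t)$ or $(\beta_t)$, and let $f_t$ be $\F_t$-measurable random functions of $(s,s')$. Then there are $\F_t$-measurable variables $U_t$, linear in $f_t$, such that
\[
U_t=O(\eta_t),\qquad
\E_t\big[a_tf_t(s_t,s'_t)+U_{t+1}-U_t\big]=a_t\bar f_t+O(\eta_t^2)
\]
on any event of $\F_t$ on which $f_t=O(1)$ and $f_{t+1}-f_t=O(\beta_t)$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the matrix with all rows equal to $\mu$. If $M$ is aperiodic, put $Q_t=\sum_{n\ge0}a_{t+n}(M^n-\Pi)$. Then $Q_t-MQ_{t+1}=a_t(I-\Pi)$, and $\|Q_t\|$ is square summable because $\sum_n\|M^n-\Pi\|<\infty$. If $M$ is periodic, put $Q_t=a_t(I-M+\Pi)^{-1}$, where the inverse exists by irreducibility. The same identity then holds with the summable error $O(|a_{t+1}-a_t|)$. In either case we can choose $\eta_t$ so that, for both step-size sequences,
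\[
\|Q_t\|+\|Q_{t+1}\|\le\eta_t,\qquad Q_t-MQ_{t+1}=a_t(I-\Pi)+O(\eta_t^2).
\]
Let $f^\circ_t(s)=\sum_{s'}P^\pi(s,s')f_t(s,s')$ and $U_t=(Q_tf^\circ_t)(s_t)$. Then
\[
\E_tU_{t+1}=(MQ_{t+1}f^\circ_t)(s_t)+O(\eta_t^2)
=U_t-a_t\big(f^\circ_t(s_t)-\bar f_t\big)+O(\eta_t^2).\qedhere
\]
\end{proof}

\subsection{Boundedness of the auxiliary weight}

\begin{lemma}\label{lem:bdd}
Almost surely, $\sup_t\|w_t\|<\infty$.
\end{lemma}

\begin{proof}
Put $N_t=1+\|w_t\|^2$, $p_t=w_t/N_t$ and $f_t(s)=\|\Phi_{\theta_t}(s)p_t\|^2$. Since $k$ is affine and $g$ is quadratic in $w$, each of $\theta_t$, $w_t$ and $N_t$ changes by $O(\beta_tN_t)$ in one step. Moreover $\|p_t\|^2\le1/N_t$, and
\[
p_{t+1}-p_t=\frac{(w_{t+1}-w_t)-(N_{t+1}-N_t)\,p_{t+1}}{N_t}=O(\beta_t).
\]
Hence $f_t=O(1)$ and $f_{t+1}-f_t=O(\beta_t)$ everywhere. Lemma~\ref{lem:avg} gives
\[
\zeta_t:=\beta_t\big(f_t(s_t)-\bar f_t\big)=(U_t-U_{t+1})+(U_{t+1}-\E_tU_{t+1})+O(\eta_t^2).
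\]
The first term telescopes and the second is the increment of an $L^2$-bounded martingale. So $\sum_t\zeta_t$ converges almost surely.

For large $t$ we have $\beta_t\|\Phi\|^2\le1$, and therefore
\begin{align*}
N_{t+1}-N_t&\le\beta_t\big(2\langle\Phi w_t,\delta-\Phi w_t\rangle+\|\delta-\Phi w_t\|^2\big)\\
&=\beta_t\big(\|\delta\|^2-\|\Phi w_t\|^2\big)\le\beta_t\big(m-N_t^2f_t(s_t)\big).
\end{align*}
Let $B=\max(2,2m/\lambda)$. If $N_t\ge B$, then $B\bar f_t\ge B\lambda/(2N_t)\ge m/N_t$, so
\[
\log N_{t+1}-\log N_t\le\beta_t\big(m/N_t-N_tf_t(s_t)\big)\le-B\zeta_t .
\]
Thus $N_t$ overshoots $B$ by at most $m\sup_t\beta_t$ when it crosses upward. While it stays at or above $B$, its logarithm gains at most $B\sup_{i\le n}|\sum_{t=i}^n\zeta_t|<\infty$.
\end{proof}

\subsection{Two squares}

Fix $W>0$. From now on, estimates at time $t$ are made on the event $\{\|w_t\|\le W\}$, and constants may depend on $W$.

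\begin{lemma}\label{lem:squares}
There are $\F_t$-measurable continuous functions $u_t,v_t$ on $C$, not depending on $W$, such that
\begin{equation}\label{eq:uv}
u_t(y)=\|\theta_t-y\|^2+O(\eta_t),\qquad v_t(y)=\|w_t-w^*(y)\|^2+O(\eta_t),
\end{equation}
and, for every large enough constant $L$ and at every $y\in C$,
\begin{align}
\E_tu_{t+1}-u_t&\le\alpha_t\big[J(y)-J(\theta_t)+Lu_t+v_t\big]+O(\eta_t^2),\label{eq:slow}\\
\E_tv_{t+1}-v_t&\le-\lambda\beta_t\big[v_t-Lu_t\big]+O(\eta_t^2).\label{eq:fast}
\end{align}
\end{lemma}

\begin{proof}
Write $u=\|\theta_t-y\|^2$ and $v=\|w_t-w^*(y)\|^2$. By \eqref{eq:alg} and \eqref{eq:proj},
\begin{align*}
\|\theta_{t+1}-y\|^2&\le u+2\alpha_t\langle\theta_t-y,\,g(\theta_t,w_t)\rangle+O(\alpha_tu)+O(\alpha_t^2),\\
\|w_{t+1}-w^*(y)\|^2&=v+2\beta_t\langle w_t-w^*(y),\,k(\theta_t,w_t)\rangle+O(\beta_t^2).
\end{align*}
As functions of $(s,s')$, the two inner products are bounded and change by $O(\beta_t)$ in one step. Apply Lemma~\ref{lem:avg} to twice each of them, and define $u_t$ and $v_t$ by adding the resulting $U_t$ to $u$ and $v$ respectively. This gives \eqref{eq:uv}, and in the conditional drift it replaces $g,k$ by $\bar g,\bar k$ at the cost $O(\eta_t^2)$.

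Now $\|w^*(\theta_t)-w^*(y)\|=O(\sqrt u)$, so Proposition~\ref{prop:grad} gives
\begin{align*}
\bar g(\theta_t,w_t)&=-\tfrac12\nabla J(\theta_t)+O(\sqrt u+\sqrt v),\\
\bar k(\theta_t,w_t)&=-A(\theta_t)\big(w_t-w^*(y)\big)+O(\sqrt u).
\end{align*}
By \eqref{eq:taylor} and the arithmetic-geometric mean inequality,
\begin{align*}
2\langle\theta_t-y,\bar g\rangle&\le J(y)-J(\theta_t)+O(u+\sqrt{uv})\le J(y)-J(\theta_t)+v+O(u),\\
2\langle w_t-w^*(y),\bar k\rangle&\le-2\lambda v+O(\sqrt{uv})\le-\lambda v+O(u).
\end{align*}
After multiplication by the step sizes, replacing $u,v$ by $u_t,v_t$ costs another $O(\eta_t^2)$.
\end{proof}

Since $w^*$ is Lipschitz, the triangle inequality lets us fix $L$ so large that also
\begin{equation}\label{eq:triangle}
v_t(x)\le2v_t(y)+Lu_t(x)+Lu_t(y)+O(\eta_t)\qquad(x,y\in C).
\end{equation}

\subsection{The supermartingale}

For $t$ so large that $\lambda\beta_i\le1$ for all $i\ge t$, define
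\[
q_t=2\sum_{n\ge t}\alpha_n\prod_{i=t}^{n-1}(1-\lambda\beta_i),
\qquad\text{so that}\qquad q_{t+1}-q_t=\lambda\beta_tq_{t+1}-2\alpha_t .
\]
With $\lambda\beta_n$ in place of $\alpha_n$, the sum would telescope to at most $1$. Hence $0\le q_t\le\frac2\lambda\sup_{n\ge t}\alpha_n/\beta_n\to0$. Put $\rho=7L$ and choose $t_0$ with $\rho q_t\le1$ for all $t\ge t_0$. For these $t$ define
\[
H_t(y)=J(y)+\rho\big[u_t(y)+q_t\big(v_t(y)-Lu_t(y)\big)\big],\qquad V_t=\min_{y\in C}H_t(y).
\]
We measure the failure of stationarity by
\[
\Delta(\theta)=J(\theta)-\min_{x\in C}\big\{J(x)+\rho\|\theta-x\|^2\big\}\ge0 ,
\]
and claim that
\begin{equation}\label{eq:drift}
\E_tV_{t+1}\le V_t-\tfrac\rho2\,\alpha_t\Delta(\theta_t)+O(\eta_t^2).
\end{equation}

Let $y$ minimize $H_t$, and put $c_t=1-Lq_{t+1}\in[\frac12,1]$. At $y$,
\[
\frac{H_{t+1}-H_t}{\rho}=c_t(u_{t+1}-u_t)+q_{t+1}(v_{t+1}-v_t)+(q_{t+1}-q_t)(v_t-Lu_t).
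\]
Use $V_{t+1}\le H_{t+1}(y)$, \eqref{eq:slow} and \eqref{eq:fast}. The terms containing $\lambda\beta_t$ cancel, and we obtain
\begin{align}
\frac{\E_tV_{t+1}-V_t}{\rho}
&\le c_t\alpha_t\big[J(y)-J(\theta_t)+Lu_t+v_t\big]-2\alpha_t(v_t-Lu_t)+O(\eta_t^2)\notag\\
&\le c_t\alpha_t\big[J(y)-J(\theta_t)+5Lu_t-v_t\big]+O(\eta_t^2).\label{eq:bracket}
\end{align}
The second line uses $2c_t\le2\le4c_t$ and the fact that $u_t,v_t$ are nonnegative up to $O(\eta_t)$.

Next let $x\in C$. From $H_t(y)\le H_t(x)$, then \eqref{eq:triangle} and $0\le\rho q_t\le1$,
\begin{align*}
J(y)+\rho u_t(y)-J(x)-\rho u_t(x)
&\le\rho q_t\big[v_t(x)-Lu_t(x)-v_t(y)+Lu_t(y)\big]\\
&\le v_t(y)+2Lu_t(y)+O(\eta_t).
\end{align*}
Since $\rho=7L$, this reads
\[
J(y)+5Lu_t(y)-v_t(y)\le J(x)+\rho\|\theta_t-x\|^2+O(\eta_t).
\]
Minimizing over $x$ bounds the bracket in \eqref{eq:bracket} by $-\Delta(\theta_t)+O(\eta_t)$. This proves \eqref{eq:drift}.

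\subsection{Passing to the limit}

Let $\tau$ be the first $t\ge t_0$ with $\|w_t\|>W$. By \eqref{eq:drift}, for a suitable constant $c$,
\[
\sum_{t_0\le t<\min(n,\tau)}\Big(V_{t+1}-V_t+\tfrac\rho2\,\alpha_t\Delta(\theta_t)-c\,\eta_t^2\Big)
\]
is a supermartingale in $n$. When $\|w_t\|\le W$, both $V_t$ and $V_{t+1}$ are $O(1)$, so it is bounded below and converges almost surely. On the event $\{\sup_t\|w_t\|\le W\}$ it follows that $\sum_t\alpha_t\Delta(\theta_t)<\infty$, and then that $V_t$ converges. By Lemma~\ref{lem:bdd}, the union of these events over $W\in\mathbb N$ has probability one, so it suffices to argue on one of them.

The function $\Delta$ is Lipschitz on $C$, being a maximum of uniformly Lipschitz functions, and $\theta_{t+1}-\theta_t=O(\alpha_t)$. Thus
\[
\big|\Delta(\theta_{t+1})^2-\Delta(\theta_t)^2\big|=O\big(\alpha_t\Delta(\theta_t)+\alpha_t^2\big)
\]
is summable. So $\Delta(\theta_t)$ converges, and its limit is $0$ because $\sum_t\alpha_t=\infty$. By \eqref{eq:uv} and $q_t\to0$ we have $V_t=J(\theta_t)-\Delta(\theta_t)+o(1)$, so $J(\theta_t)$ converges too.

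Let $\theta$ be a limit point of $(\theta_t)$, so that $\Delta(\theta)=0$. The point $x=\Gamma(\theta-\frac\epsilon2\nabla J(\theta))$ is at least as close to $\theta-\frac\epsilon2\nabla J(\theta)$ as $\theta$ is. Expanding this inequality, and using \eqref{eq:taylor} and $J(\theta)-J(x)\le\rho\|x-\theta\|^2$, we get
\[
\|x-\theta\|^2\le\epsilon\langle\nabla J(\theta),\theta-x\rangle\le\epsilon\big(\rho+O(1)\big)\|x-\theta\|^2 .
\]
Hence $x=\theta$ for all small $\epsilon$, so $\theta\in K_0$. As $C$ is compact, (i) follows.

For (ii), the only equilibrium in the basin of $\theta^*$ is $\theta^*$ itself. So if that basin contains a limit point, then $\theta^*$ is an isolated limit point. The limit set of a bounded sequence with vanishing increments is connected, and therefore $\theta_t\to\theta^*$. \qed

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

In all the examples $d=1$, the rewards are zero and $\gamma=1/3$. All atom probabilities are positive, so the models have softmax form. In (a) and (c) the atoms are $-2,-1,0$, and we specify the vector $f=(F_\theta(s,-2),F_\theta(s,-1))$. The points $z'_j$ are then $-6,-3,0$, so $\delta=(-f,0)$ and $\phi'_j=0$.

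(a). Take one state, $C=[-2,2]$ and $f=(0.3,0.6)+0.1(\cos\theta,\sin\theta)$. Then $A=0.01$ and $J(\theta)=(0.6\cos\theta-0.3\sin\theta)^2$, which has a strict local maximum at $\theta_0=-\arctan\frac12$. This point does not belong to the finite set $K$. With one state, $g=\bar g$ and $k=\bar k$. By Proposition~\ref{prop:grad}, $(\theta_0,w^*(\theta_0))$ is a fixed point of both algorithms.

(b). Take one state, atoms $0$ and $1$, $C=[\frac14,\frac34]$ and $F_\theta(s,0)=\theta$. Then $A=1$ and $\delta=0$, so $J\equiv0$. Every point is an equilibrium and none is asymptotically stable. The original conclusion thus fails from every initial point.

(c). Take states $s=\pm1$ with $\mu$ uniform, $s'_t=s_{t+1}$, $C=[-2,2]$ and $f=(0.3,0.6)+0.01(\theta-s)(2,-1)$. Then $A=0.0005$ and $J(\theta)=A\theta^2$, so $K_0=\{0\}$. For $\alpha_t\le1$, the TDC update is
\[
\theta_{t+1}=(1-A\alpha_t)\,\theta_t+A\alpha_ts_t .
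\]
Let $\beta_t=(t+1)^{-2/3}$. For the reducible example, let $M=P^\pi$ be the identity and $\alpha_t=(t+1)^{-1}$. For the periodic one, let $M=P^\pi$ swap the states, with $\alpha_t=(t+1)^{-1}$ for even $t$ and $\alpha_t=(t+1)^{-2}$ for odd $t$. In both cases the steps $\alpha_t$ with $s_t=s_0$ have infinite sum and the others have finite sum. Hence $\theta_t\to s_0\in\{-1,1\}$. \qed

\end{document}
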